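# The power of choice in a noisy urn model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the urn model of Boucheron and Gardy, each of $n$ urns hides a sign, which is learned by majority vote from labels that are wrong with probability $\mu\in(0,1/2)$. We let the learner put each of her $k$ balls in one of $d$ random urns. For uniformly random signs, choosing the urn with the closest vote minimizes the number of errors in the stochastic order. For fixed $\mu$ and $d$, large $n$ and $n\le k\le n^{4/3}$, we determine the average number of errors up to constant factors, and we find a Poisson limit when this average converges. The exponential rate of learning is multiplied by $d$ if and only if $d$ does not exceed an explicit threshold, which is always greater than 2.

## 1 Introduction

### From choosing examples to choosing urns

Boucheron and Gardy [3] reduced the learning of a symmetric boolean function under classification noise to an urn problem. An urn stands for a Hamming weight, and a ball for a labelled example. The ball is bad (its label is wrong) with probability $\mu\in(0,1/2)$, and the learner takes a majority vote in each urn. She has no influence on where the balls fall.

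Now labels usually cost more than examples. Suppose that the learner is shown $d$ examples of distinct weights, and may ask for the label of only one. Which one should she ask for, and how much faster does she learn?

The game is as follows. The $n$ urns have independent uniform signs $f_1,\dots,f_n\in\{-1,1\}$. At each step the learner receives an *offer*, a uniform random set of $d$ urns, independent of the signs and of the past. She chooses an urn $i$ in the offer and sees a label, equal to $f_i$ with probability $1-\mu$ and to $-f_i$ otherwise, with independent noise. After $k$ steps she guesses all the signs.

The *margin* of an urn is the absolute value of the sum of its labels. The *least-margin rule* chooses an offered urn of smallest margin, and ends with a majority vote in each urn. All ties are broken uniformly at random. We write $N_k$ for the number of errors of this rule, so that $N_k/n$ is its generalization error, and we set $\alpha=k/n$. The model of [3] is the case $d=1$.

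### Allocations with a choice

Allocations with $d$ choices were analyzed by Azar, Broder, Karlin and Upfal [1], who proved that the least loaded urn is the best choice for the maximal load. See [2, 12] for the case of many balls. Without noise, our problem is the coupon collector with $d$ choices, studied by Xu and Tang [14] and in finer detail by Doumas and Spektor [6]. The collection is then completed asymptotically $d$ times faster, for every fixed $d$.

With noise, earlier work deals with the two extreme cases. For allocations that ignore the labels, Gaussian limits are given in [3, 7], and the error exponent is a Chernoff information [8]. When every urn is available at every step, relabelling the most doubtful item is a familiar heuristic [13]. Its error has been bounded by Manino, Tran-Thanh and Jennings [11], and a related Bayesian control problem is treated by approximate policies in [5]. Castañón [4] proved exact optimality of simple rules for a different problem, the search for one hidden object under symmetric noise. With free access to the bits, query complexities are governed by the divergence $(1-2\mu)\log\frac{1-\mu}{\mu}$; see Gu, Li and Xu [9]. We know of no previous result on the intermediate case.

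To state our results, define
$$\delta=1-2\mu,\qquad \sigma=\sqrt{\mu(1-\mu)},\qquad \beta=\tfrac12\log\tfrac{1-\mu}{\mu},$$
so that $\delta=\tanh\beta$ and $2\sigma=1/\cosh\beta$. Let
$$\Lambda(\theta)=1-2\sigma\cosh(\theta-\beta),\qquad d^*=\frac{\beta\delta}{1-2\sigma}=\beta\coth\frac\beta2>2 .$$
For $d\ge2$, let $\theta_d$ be the unique positive root of $d\Lambda(\theta)=\delta\theta$. Finally set
$$(\gamma_d,\kappa_d)=\begin{cases}\big(d(1-2\sigma),\ 1/2\big)&\text{if } d<d^*,\\[2pt] \big(\delta\theta_d,\ 0\big)&\text{if } d\ge d^*.\end{cases}\tag{1}$$

We prove three results.

- For all $n,d,k$ and $M$, the least-margin rule maximizes the probability of making at most $M$ errors.
- For fixed $\mu$ and $d$, large $n$ and $1\le\alpha\le n^{1/3}$, its average generalization error is within constant factors of $\alpha^{-\kappa_d}e^{-\gamma_d\alpha}$.
- For fixed $\mu$ and $d$, the number of errors is asymptotically Poisson when its mean converges. Finding all the signs with a prescribed probability in $(0,1)$ takes $(n/\gamma_d)(\log n-\kappa_d\log\log n)+O(n)$ labels.

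Thus two choices double the rate of learning at every noise level. Three choices triple it only if $\mu$ is below about $0.58\%$, and the rate stays bounded as $d$ grows.

Section 2 recalls the learning curve without choice. Section 3 proves that the least-margin rule is optimal. We follow the evolution of the margins in Section 4, and deduce the behavior of the error in Section 5. Section 6 lists some open questions, and an appendix (Section 7) collects three elementary computations.

## 2 The classical problem: learning without a choice

Let $h(t)$ be the probability that the majority vote fails in an urn containing a Poisson number of balls of mean $t$. Then $h(\alpha)$ is the limiting learning curve for $d=1$. In terms of the modified Bessel functions $I_p$, it follows from [3, Sections 3.3, 7.2 and 7.3] that
$$h(t)=e^{-t}\Big(\tfrac12I_0(2\sigma t)+\sum_{p\ge1}(\mu/\sigma)^pI_p(2\sigma t)\Big)\asymp t^{-1/2}e^{-(1-2\sigma)t}\qquad(t\ge1).\tag{2}$$
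A learner who saw the labels of all $d$ offered examples would have the curve $h(d\alpha)$. This will be our point of comparison.

Here and below, $c$ and $C$ denote positive constants that depend only on $\mu$ and $d$, and $F\asymp G$ means $cG\le F\le CG$.

## 3 The new urn model and its best strategy

### 3.1 What does the learner know about an urn?

Let $x_i$ be the sum of the labels in urn $i$, and $b_i=|x_i|$ its margin. Fix any strategy, possibly randomized. Let $\mathbf E_0$ refer to the game in which the labels are replaced by fair coins. A label $y$ in urn $i$ has probability $\sigma e^{\beta f_iy}$. Hence, given $f$, the history of the first $k$ steps has density
$$(2\sigma)^k e^{\beta\langle f,x\rangle}\tag{3}$$
with respect to the fair game.

It follows that the signs are independent given the history. The majority is wrong in an urn of margin $b$ with conditional probability
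$$q(b)=\frac{e^{-\beta b}}{2\cosh\beta b}.$$
When an urn receives a ball, its margin makes one step of a Markov chain with operator
$$Pg(b)=\sigma\,\frac{\cosh(\beta(b+1))\,g(b+1)+\cosh(\beta(b-1))\,g(|b-1|)}{\cosh\beta b}.\tag{4}$$

We shall use two more functions:
$$\rho(b)=b\tanh\beta b,\qquad g_\theta(b)=\frac{\cosh((\beta-\theta)b)}{\cosh\beta b}\quad(0<\theta\le\beta).$$
Substitution in (4) gives
$$Pq=q-\tfrac\delta2\mathbf 1_{\{0\}},\qquad P\rho=\rho+\delta,\qquad Pg_\theta=(1-\Lambda(\theta))g_\theta.\tag{5}$$
We also have
$$\delta\le\rho(b+1)-\rho(b)\le2,\qquad|\rho(b)-b|\le C,\qquad\tfrac12e^{-\theta b}\le g_\theta(b)\le2e^{-\theta b}.\tag{6}$$

### 3.2 Which urn should be chosen?

**Theorem 3.1** *For all $n\ge d\ge1$ and $k,M\ge0$, the least-margin rule maximizes, among all strategies, the probability of making at most $M$ errors after $k$ steps. The same holds whenever the offers are independent nonempty random sets whose laws are invariant under permutations of the urns.*

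We begin with the final guess. Let $D$ be the set of vectors of $\{-1,1\}^n$ with at most $M$ negative entries, and let $U(y)=\sum_{\omega\in D}e^{\beta\langle\omega,y\rangle}$. By (3), a strategy with final guess $\hat f$ succeeds with probability
$$2^{-n}(2\sigma)^k\,\mathbf E_0\,U(\hat f_1x_1,\dots,\hat f_nx_n).$$
The set $D$ is stable under changing a $-1$ into a $1$. As a function of one coordinate, $U$ therefore has the form
$$c_+e^{\beta y_i}+c_-e^{-\beta y_i},\qquad c_+\ge c_-\ge0.\tag{7}$$
So the majority vote is optimal, and it remains to maximize $\mathbf E_0V_0(x)$, where $V_0(x)=U(|x_1|,\dots,|x_n|)$.

For a function $V$ on $\mathbb Z^n$, put
$$T_iV(x)=\tfrac12\big(V(x+\mathbf e_i)+V(x-\mathbf e_i)\big).$$
The operators $T_i$ commute. By backward induction, the optimal value with $m+1$ steps left is
$$V_{m+1}=\mathbf E\max_{l\in A}T_lV_m,$$
where $A$ is the next offer. Call $V$ *ordered* if it is invariant under permutations and sign changes of the coordinates, and if
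$$T_iV(x)\ge T_jV(x)\quad\text{whenever }|x_i|\le|x_j|.$$
The theorem will follow if every $V_m$ is ordered. The invariances are clear, and they give equality when $|x_i|=|x_j|$. We need only consider points $b\in\mathbb N^n$ with $b_i<b_j$.

By (7), $T_iV_0(b)=V_0(b)\cosh\beta$ if $b_i\ge1$, and $T_iV_0(b)\ge V_0(b)\cosh\beta$ if $b_i=0$. Thus $V_0$ is ordered.

Now let $V$ be ordered, fix a nonempty set $A$, and put $W=\max_{l\in A}T_lV$. We claim that $T_jW(b)\le T_iW(b)$ when $b_i<b_j$.

- Suppose that $j\in A$ and that $b_j$ is the least margin in $A$. At both points $b\pm\mathbf e_j$, every urn of $A$ has margin at least $b_j-1\ge b_i$. Hence $W\le T_iV$ at these points, and
$$T_jW(b)\le T_jT_iV(b)=T_iT_jV(b)\le T_iW(b).$$
- Otherwise let $l$ have the least margin in $A$. Either $j\notin A$ or $b_l\le b_j-1$, so $l$ still has the least margin in $A$ at $b\pm\mathbf e_j$. Moreover $|x_i|\le|x_j|$ at both points $x=b\pm\mathbf e_l$. Hence
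$$T_jW(b)=T_lT_jV(b)\le T_lT_iV(b)=T_iT_lV(b)\le T_iW(b).$$

Averaging over $A$ completes the induction. ∎

The rule needs no knowledge of $\mu$, $k$ or $M$. Since a learner may ignore her last label, the theorem also shows that $N_k$ is stochastically nonincreasing in $k$.

## 4 The evolution of the margins

From now on the learner uses the least-margin rule, $\mu$ and $d$ are fixed, and $n$ is large. We write $\gamma=\gamma_d$.

### 4.1 Continuous time

We let the offers arrive according to a Poisson process of rate $n$. Section 7.3 shows how to return to a fixed number of balls. The margins $b_1(s),\dots,b_n(s)$ at time $s$ are exchangeable. Let $b_{(1)}\le\dots\le b_{(n)}$ be their sorted values, and $\mathbf b(s)$ the sorted vector. This vector is a Markov chain: its $j$th coordinate makes a step of $P$ at rate
$$r_j=d\binom{n-j}{d-1}\Big/\binom{n-1}{d-1},$$
and the vector is then sorted again. The rates are nonincreasing in $j$, at most $d$, and have sum $n$.

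By the *drift* of a function of time and of the margins we mean its time derivative plus its image under the generator. All our functions grow at most exponentially with the number of steps, so Dynkin's formula applies to them.

In the rest of this section we assume $d\ge2$. The number $1-r_j/d$ is the probability that $d-1$ urns, drawn among $n-1$, include one of $j-1$ given urns. Hence
$$d\,\frac{j-1}{n-1}\le d-r_j\le d^2\,\frac{j-1}{n-1}.\tag{8}$$
Define
$$Y_s=\max(b_1(s),b_2(s)),\qquad Z_s=Y_s-\delta s.$$
The larger of two distinct random ranks equals $j$ with probability $(j-1)/\binom n2$. So (8) gives, uniformly over functions $g\ge0$,
$$\mathbf E\sum_j(d-r_j)\,g(b_{(j)}(s))\asymp n\,\mathbf E\,g(Y_s).\tag{9}$$

### 4.2 The margins travel together

**Proposition 4.1** *There is a constant $K$ such that $\mathbf E|b_1(s)-\delta s|\le K$ for $0\le s\le n$.*

We use a hyperbolic cosine potential, an idea taken from Peres, Talwar and Wieder [12]. Let $\rho_j=\rho(b_{(j)})$ and $0<\eta\le1$, and put
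$$G=\sum_{i<l}\cosh\eta(\rho_l-\rho_i),\qquad w_{il}=\sinh\eta(\rho_l-\rho_i)\quad(i<l).$$
By (5) and (6), a step changes $\rho_j$ by at most 2, and by $\delta$ on average. Taylor's formula bounds the drift of $G$ by
$$-\eta\delta\sum_{i<l}(r_i-r_l)w_{il}+C\eta^2G.$$
The numbers $w_{il}$ are nonnegative and grow with the interval $[i,l]$. By Section 7.2, the last sum is at least $c\sum_{i<l}w_{il}\ge c\big(G-\binom n2\big)$. For a small constant $\eta$, the drift of $G$ is thus at most $c\eta\delta\big(\binom n2-G/2\big)$. As $G$ starts from $\binom n2$, we have $\mathbf EG\le2\binom n2$ at all times. In particular
$$\mathbf E|\rho(b_1)-\rho(b_2)|\le2/\eta.$$

Let $\bar\rho$ be the average of the $\rho(b_i)$. Then $\mathbf E|\rho(b_1)-\bar\rho|\le2/\eta$. By (5), $n(\bar\rho-\delta s)$ is a centered martingale, with variance at most $4ns$. Hence $\mathbf E|\bar\rho-\delta s|\le2\sqrt{s/n}\le2$, and (6) ends the proof. ∎

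### 4.3 Concentration

**Proposition 4.2** *Let $H$ be a function on sorted vectors such that $|H(x)-H(y)|\le\|x-y\|_1$. Then, for all $s\ge0$,*
$$\operatorname{Var}H(\mathbf b(s))\le Cns,\qquad\Pr\{H(\mathbf b(s))\ge\mathbf EH(\mathbf b(s))+n\}\le e^{-cn/(1+s)}.$$

As in the work of Luczak and McDiarmid [10], concentration comes from a coupling under which distances do not grow. Run two copies of the sorted chain, from $x$ and $y$. Their coordinates of rank $j$ move together when they are equal, and with independent clocks otherwise. Consider
$$\Delta=\sum_j|\rho(x_j)-\rho(y_j)|.$$
If $x_j<y_j$, a single step leaves $x_j\le y_j$. Before sorting, the $j$th term thus has drift $r_j(\delta-\delta)=0$. The case $x_j>y_j$ is symmetric, and the term does not change if $x_j=y_j$. Sorting cannot increase $\Delta$, because $\rho$ is increasing. So $\mathbf E\Delta$ is nonincreasing. By (6), the function $x\mapsto\mathbf E_xH(\mathbf b(t))$ is therefore Lipschitz with constant $2/\delta$, for every $t$.

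A step moves the sorted vector by 1 in $\ell^1$ norm. The martingale $t\mapsto\mathbf E[H(\mathbf b(s))\mid\mathbf b(t)]$, $t\le s$, is then a compensated sum of jumps of size at most $2/\delta$, which occur at rate $n$. Its total increment has variance at most $4ns/\delta^2$. For $\lambda>0$, the logarithm of the moment generating function of this increment is at most $ns(e^{2\lambda/\delta}-1-2\lambda/\delta)$. Chernoff's bound with $\lambda=c/(1+s)$ gives the second inequality. ∎

### 4.4 The urns that lag behind

**Proposition 4.3** *There is a constant $\theta'>\gamma/\delta$, with $\theta'\le\beta$ if $d<d^*$, such that $\mathbf Ee^{-\theta'Z_s}\le C$ for $0\le s\le n^{1/3}$.*

Section 7.1 provides a number $\theta$ such that
$$\frac{\gamma}{2\delta}<\theta<\min(\theta_d,\beta),\qquad\text{and}\quad2\theta\le\beta\ \text{ if }d<d^*.\tag{10}$$
We take $\theta'=2\theta$. Since $\theta<\theta_d$, we have $d\Lambda(\theta)>\delta\theta$. Choose $\eta\in(0,1)$ with
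$$(d-d^2\eta)\Lambda(\theta)\ge\delta\theta+\eta,$$
and let $L=(K+1)/\eta$. Let $\mathcal B_s$ be the event $\sum_i|b_i(s)-\delta s|>(K+1)n$. By Propositions 4.1 and 4.2, $\Pr\mathcal B_s\le e^{-cn/(1+s)}$. Hence $e^{2\theta\delta s}\Pr\mathcal B_s\le C$ for $s\le n^{1/3}$.

Put $\xi_i=e^{\theta\delta s}g_\theta(b_i(s))$. If urn $i$ currently receives balls at rate $r$, the drift of $\xi_i$ is $(\delta\theta-r\Lambda(\theta))\xi_i$, by (5). Outside $\mathcal B_s$, at most $\eta n$ urns have a margin at most $\delta s-L$. By (8), each of these has $r\ge d-d^2\eta$, so its drift is at most $-\eta\xi_i$. The other urns have $\xi_i\le2e^{\theta L}$. In all cases $\xi_i\le2e^{\theta\delta s}$. The drift of $\xi_i$ is therefore at most
$$-\eta\xi_i+C+Ce^{\theta\delta s}\mathbf 1_{\mathcal B_s}.$$
Two urns never move at the same time, so we obtain
$$\frac{\mathrm d}{\mathrm ds}\mathbf E\xi_1\le-\eta\,\mathbf E\xi_1+C,\qquad\frac{\mathrm d}{\mathrm ds}\mathbf E\xi_1\xi_2\le-2\eta\,\mathbf E\xi_1\xi_2+C\,\mathbf E\xi_1+C.$$
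Both expectations start from 1, and hence remain bounded. Finally $e^{-2\theta Z_s}\le4\xi_1\xi_2$ by (6). ∎

## 5 The number of errors

### 5.1 The cost of the labels that were not seen

Let $\tilde N_\alpha$ be the number of errors at time $\alpha$ in the continuous model. Define
$$u(t,\cdot)=e^{t(P-I)}q,\qquad v=-\partial_tu=(I-P)u.$$
Thus $u(t,b)\le1/2$ is the error probability of an urn of margin $b$ after a further Poisson number of balls of mean $t$. In particular $u(t,0)=h(t)$. By (4) and (5),
$$v(t,b)=\frac\delta2\,\big(e^{t(P-I)}\mathbf 1_{\{0\}}\big)(b)=\frac{\delta\,e^{-t}I_b(2\sigma t)}{2\cosh\beta b}.\tag{11}$$
Since $q\le g_\beta$, we have $u(t,b)\to0$ as $t\to\infty$, and so $u(t,b)=\int_t^\infty v(t',b)\,\mathrm dt'$.

Consider the process $\sum_iu(d(\alpha-s),b_i(s))$ for $0\le s\le\alpha$. It starts from $nh(d\alpha)$ and ends at $\sum_iq(b_i(\alpha))$. Its drift is
$$R(s)=\sum_j(d-r_j)\,v\big(d(\alpha-s),b_{(j)}(s)\big)\ge0.$$
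We obtain the exact formula
$$\mathbf E\tilde N_\alpha=n\,h(d\alpha)+\int_0^\alpha\mathbf ER(s)\,\mathrm ds.\tag{12}$$
The integral is the price paid for seeing one label out of $d$. It vanishes when $d=1$.

### 5.2 The average error

Assume $d\ge2$ and $1\le\alpha\le n^{1/3}$. Let $\vartheta=\max(\beta,\theta_d)$. By Section 7.1, $\vartheta=\beta$ if $d<d^*$ and $\vartheta=\theta_d$ otherwise. In both cases $\gamma=d\Lambda(\vartheta)\le\delta\vartheta$.

Let $X_t$ be the walk on $\mathbb Z$ that starts at 0 and makes steps $\pm1$ at rates $d\sigma e^{\pm(\vartheta-\beta)}$. It has mean $\nu t$, where $\nu=2d\sigma\sinh(\vartheta-\beta)\ge0$, and its law is
$$\pi_t(b)=e^{-2d\sigma t\cosh(\vartheta-\beta)}\,e^{(\vartheta-\beta)b}\,I_b(2d\sigma t).$$
Comparing with (11), we get, uniformly in $t>0$ and $b\ge0$,
$$v(d\,t,b)\asymp e^{-\gamma t-\vartheta b}\,\pi_t(b).\tag{13}$$
By (9) it follows that
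$$\int_0^\alpha\mathbf ER(s)\,\mathrm ds\asymp ne^{-\gamma\alpha}J,\qquad J=\int_0^\alpha\mathbf E\big[e^{\gamma s-\vartheta Y_s}\pi_{\alpha-s}(Y_s)\big]\,\mathrm ds.\tag{14}$$

**The case $d<d^*$.** We have $\pi_t(b)\le C(1+t)^{-1/2}$. By Proposition 4.3,
$$\mathbf Ee^{-\beta Y_s}\le\mathbf Ee^{-\theta'Y_s}\le Ce^{-\theta'\delta s}.$$
As $\theta'\delta>\gamma$,
$$J\le C\int_0^\alpha(1+\alpha-s)^{-1/2}e^{-(\theta'\delta-\gamma)s}\,\mathrm ds\le C\alpha^{-1/2}.$$
By (2), $h(d\alpha)\asymp\alpha^{-1/2}e^{-\gamma\alpha}$. So (12) gives $\mathbf E\tilde N_\alpha\asymp n\alpha^{-1/2}e^{-\gamma\alpha}$.

**The case $d\ge d^*$.** Now $\gamma=\delta\vartheta$, and the exponential in $J$ equals $e^{-\vartheta Z_s}$. For $y\in\mathbb Z$, Proposition 4.3 gives
$$\Pr\{Y_s=\lceil\delta s\rceil+y\}\le\min(1,Ce^{\theta'y}).$$
Since $\theta'>\vartheta$,
$$J\le C\sum_{y\in\mathbb Z}e^{-c|y|}\int_0^\alpha\pi_{\alpha-s}(\lceil\delta s\rceil+y)\,\mathrm ds.$$
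The last integral is at most the expected time that $X_t+\delta t$ spends in $[\delta\alpha+y,\delta\alpha+y+1]$. By the strong Markov property, this is at most the expected time it spends in $[-1,1]$. The latter is finite by Chernoff's bound, because $\nu+\delta>0$. Hence $J\le C$. Also $h(d\alpha)\le Ce^{-\gamma\alpha}$, since $\gamma\le d\Lambda(\beta)$.

For the lower bound, Proposition 4.1 gives $\mathbf E|Z_s|\le2K$, so $|Z_s|\le4K$ with probability at least $1/2$. Let $s_0=\alpha\nu/(\delta+\nu)$. Take $s_0\le s\le s_0+\sqrt\alpha$ and $t=\alpha-s$. If $\alpha$ exceeds a suitable constant, then $t\asymp\alpha$. On the event $|Z_s|\le4K$,
$$|Y_s-\nu t|\le4K+(\delta+\nu)(s-s_0)\le C\sqrt t.$$
The local limit theorem gives $\pi_t(Y_s)\ge c\alpha^{-1/2}$ on this event. Integrating over these values of $s$, we get $J\ge c$. For bounded $\alpha$, the first term of (12) is already at least $cn$. Thus $\mathbf E\tilde N_\alpha\asymp ne^{-\gamma\alpha}$.

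For $d=1$ the corresponding estimate is (2). Returning to a fixed number of balls by (17) of the appendix, we have proved the following.

**Theorem 5.1** *Fix $\mu\in(0,1/2)$ and $d\ge1$, and define $\gamma_d,\kappa_d$ by (1). There are constants $c,C>0$ such that, for all large $n$ and all integers $k=\alpha n$ with $1\le\alpha\le n^{1/3}$,*
$$c\,\alpha^{-\kappa_d}e^{-\gamma_d\alpha}\le\frac{\mathbf EN_k}{n}\le C\,\alpha^{-\kappa_d}e^{-\gamma_d\alpha}.$$
*By Theorem 3.1, the lower bound holds for every strategy.*

### 5.3 Limiting distribution

**Theorem 5.2** *Fix $\mu\in(0,1/2)$ and $d\ge1$. If $n\to\infty$ and $k=k(n)$ satisfies $\mathbf EN_k\to\lambda<\infty$, then $N_k$ converges in distribution to a Poisson variable of mean $\lambda$.*

We may assume $\lambda>0$. Theorem 5.1 and the monotonicity of $\mathbf EN_k$ show that $\alpha\sim(\log n)/\gamma$ and $ne^{-\gamma\alpha}=O(\sqrt\alpha)$. By Section 7.3, $\mathbf E\tilde N_\alpha\to\lambda$, and it is enough to treat $\tilde N_\alpha$.

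Fix $z\in[0,1]$. Write $u_j,v_j$ for the values of $u,v$ at $(d(\alpha-s),b_{(j)}(s))$, and let
$$\Phi(s)=\prod_j(1-zu_j),\qquad R_z(s)=\sum_j\frac{(d-r_j)v_j}{1-zu_j}.$$
The errors are independent given the history, so $\mathbf E\Phi(\alpha)=\mathbf E(1-z)^{\tilde N_\alpha}$. The drift of $\Phi$ is $-z\Phi R_z$, and $0\le\Phi\le1$. Hence
$$\Big|\frac{\mathrm d}{\mathrm ds}\mathbf E\Phi+z\,\mathbf ER\;\mathbf E\Phi\Big|\le\mathbf E|R_z-\mathbf ER|.$$
By variation of constants,
$$\Big|\mathbf E(1-z)^{\tilde N_\alpha}-(1-zh(d\alpha))^n\,e^{-z\int_0^\alpha\mathbf ER}\Big|\le\int_0^\alpha\mathbf E|R_z(s)-\mathbf ER(s)|\,\mathrm ds.\tag{15}$$
By (12), the second term on the left tends to $e^{-z\lambda}$. It remains to show that the right-hand side tends to 0. It vanishes for $d=1$, so let $d\ge2$.

From (13), its integral over time, and $\vartheta\ge\gamma/\delta$, we get
$$u_j,\ v_j\le Ce^{-\gamma\alpha}e^{-(\gamma/\delta)(b_{(j)}-\delta s)}.$$
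Split $R=R'+R''$, where $R'$ collects the urns with margin less than $\delta s-\sqrt\alpha$. By (9) and Proposition 4.3,
$$\mathbf ER'\le Cne^{-\gamma\alpha}\,\mathbf E\big[e^{-(\gamma/\delta)Z_s};\,Z_s<-\sqrt\alpha\big]=O\big(\sqrt\alpha\,e^{-c\sqrt\alpha}\big).$$
For the other urns, $u_j$ and $v_j$ are at most
$$\zeta=Ce^{-\gamma\alpha+(\gamma/\delta)\sqrt\alpha}=n^{-1+o(1)}.$$
As $u_j\le1/2$ for all urns, we have $0\le R_z-R\le R'+2dn\zeta^2$.

Moreover $R''=\sum_j(d-r_j)g(b_{(j)})$ for a function $g:\mathbb N\to[0,\zeta]$. It is thus a Lipschitz function of the sorted vector, with constant $d\zeta$. By Proposition 4.2, its standard deviation is at most $C\zeta\sqrt{n\alpha}$. Altogether, uniformly in $s\le\alpha$,
$$\mathbf E|R_z-\mathbf ER|\le3\,\mathbf ER'+2dn\zeta^2+C\zeta\sqrt{n\alpha}=o(1/\alpha).$$
So the generating function of $\tilde N_\alpha$ converges to that of the Poisson law. ∎

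**Corollary 5.3** *Fix $\mu\in(0,1/2)$, $d\ge1$ and $p\in(0,1)$. The least $k$ for which some strategy finds all $n$ signs in $k$ steps, with probability at least $p$, is*
$$\frac n{\gamma_d}\big(\log n-\kappa_d\log\log n\big)+O(n).$$

Indeed, for $\lambda>0$ let $k_\lambda$ be the first $k$ with $\mathbf EN_k\le\lambda$. By (16) of the appendix, $\mathbf EN_{k_\lambda}\to\lambda$. Theorem 5.1 shows that $k_\lambda$ has the stated form, and Theorem 5.2 shows that $\Pr\{N_{k_\lambda}=0\}\to e^{-\lambda}$. Take one value of $\lambda$ on each side of $-\log p$, and apply Theorem 3.1. ∎

### 5.4 The influence of the number of choices

The function $\Lambda$ has its only maximum at $\beta$. Hence $\gamma_d=d\gamma_1$ if and only if $d\le d^*$. This always holds for $d=2$. For $d=3$ it requires $\beta\coth(\beta/2)\ge3$, that is, $\mu\le0.0057\ldots$

As $d\to\infty$, $\theta_d$ increases to $2\beta$. So $\gamma_d$ tends to $2\beta\delta=(1-2\mu)\log\frac{1-\mu}\mu$, the divergence that appears with free access to the urns [9]. For $\mu=0.1$ we have $d^*\approx2.197$ and the following rates.

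| $d$ | 1 | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\gamma_d$ | 0.400 | 0.800 | 1.119 | 1.285 | 1.576 | 1.758 |

When $\mu\to1/2$, a second-order expansion of $\Lambda$ gives $\gamma_d/\gamma_1\to4(1-1/d)$ for each $d\ge2$. In this limit the second choice doubles the rate, and all further choices together can only double it once more.

The proof suggests how to read the threshold. Most margins stay near $\delta s$, and an urn far below this line receives a ball almost every time it is offered. For $d<d^*$, the errors come from urns that fall behind at the start, and these miss few labels. For $d>d^*$, they come from urns that follow the others until a time near $s_0$, and only then meet a run of bad balls. Before that time the learner has no reason to favor them.

## 6 Conclusion and extensions

With a choice among $d$ random urns, the noisy model of [3] has an exactly optimal strategy. Its learning curve has two regimes, which differ both in the formula for the exponent and in the factor $\alpha^{-1/2}$. The transition is due to the noise, since $d^*\to\infty$ as $\mu\to0$.

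We have not identified the constant factor in Theorem 5.1, nor the term of order $n$ in Corollary 5.3. For $d\ge d^*$ this seems to require the limiting profile of the margins around $\delta s$. It would also be interesting to let $d$ grow with $n$, and to treat urns with unequal probabilities, such as the binomial weights that come from uniform examples on the cube. The symmetry used in Theorem 3.1 is then lost, and the best choice should depend on how often an urn is offered.

## 7 Appendix

### 7.1 The function $\Lambda$

The function $\Lambda$ is strictly concave and vanishes at $0$ and $2\beta$. It satisfies $\Lambda'(0)=\delta$, and its maximum is $\Lambda(\beta)=1-2\sigma$. So $\Lambda(\theta)/\theta$ decreases strictly from $\delta$ to 0 on $(0,2\beta]$. For $d\ge2$, the root $\theta_d$ therefore exists, is unique and lies in $(0,2\beta)$. Moreover $\theta_d\ge\beta$ if and only if $d\ge d^*$.

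We now check that (10) can be satisfied. If $d\ge d^*$, then $\gamma/\delta=\theta_d$, and any $\theta\in(\theta_d/2,\beta)$ will do.

If $2\le d<d^*$, then $\gamma/\delta<\beta$, and we need only show that $\gamma<2\delta\theta_d$. Let $\tau=\tanh(\beta/2)$, so that $\tau<\delta$ and $\Lambda(\beta)=\delta\tau$. From the identity $\Lambda(\theta)=(\delta-\tanh(\theta/2))\sinh\theta$ we get
$$\Lambda(\tau)\ge\tau(\delta-\tau/2)>\delta\tau/2.$$
Hence $\tau<\theta_d<\beta$. As $\Lambda$ increases on $[0,\beta]$,
$$\delta\theta_d=d\Lambda(\theta_d)>d\Lambda(\tau)>d\delta\tau/2=\gamma/2.$$

### 7.2 An inequality for the rates

Let $d\ge2$ and $n\ge4d$. Let $(w_{il})_{i<l}$ be nonnegative numbers such that $w_{i'l'}\ge w_{il}$ whenever $i'\le i<l\le l'$. We claim that
$$\sum_{i<l}(r_i-r_l)w_{il}\ge\tfrac12\,4^{-d}\sum_{i<l}w_{il}.$$
Send each pair $i<l$ to $i'=\lceil i/2\rceil$, $l'=\lceil(l+n)/2\rceil$. This map widens the interval and is at most four to one. We have $i'\le n/2$, which gives $r_{i'}\ge4^{1-d}$. We also have $l'-i'\ge n/2$, so that $n-l'\le(n-i')/2$. Since $r_j/(n-j)$ is nonincreasing for $j<n$ and $r_n=0$, it follows that $r_{l'}\le r_{i'}/2$. Thus
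$$(r_{i'}-r_{l'})w_{i'l'}\ge\tfrac12\,4^{1-d}\,w_{il}.$$
Summing over $i<l$ proves the claim.

### 7.3 Return to a fixed number of balls

Let $m_k=\mathbf EN_k$, so that $m_0=n/2$. By (5), $m_k-m_{k+1}$ equals $\delta/2$ times the probability that the next offer contains an urn of margin 0. The average number of such urns is at most $2m_k$, because $q(0)=1/2$. Hence
$$(1-d/n)\,m_k\le m_{k+1}\le m_k.\tag{16}$$

Let $n\le k\le n^{4/3}$, and let $\Pi$ be an independent Poisson variable of mean $k$. Then $\tilde N_{k/n}$ has the law of $N_\Pi$. By (16), $m_l/m_k\to1$ uniformly for $|l-k|\le n^{0.9}$, and $m_k\ge\exp(-2dn^{1/3})$. Chernoff's bound gives
$$\Pr\{|\Pi-k|>n^{0.9}\}\le2\exp(-n^{0.46}/3).$$
As $m_l\le n$ for all $l$, we conclude that, uniformly in $k$,
$$\mathbf E|m_\Pi-m_k|=o(m_k),\qquad\text{and so}\qquad\mathbf E\tilde N_{k/n}\sim m_k.\tag{17}$$

Finally, $N_k$ and $N_l$ are integer-valued and stochastically ordered, so their total variation distance is at most $|m_k-m_l|$. The distance between $N_k$ and $\tilde N_{k/n}$ is therefore $o(m_k)$.
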